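\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Lam}{\mathbf\Lambda}
\newcommand{\lam}{\boldsymbol\lambda}
\newcommand{\CL}{C_{\mathbf\Lambda}}
\newcommand{\GN}{\mathcal G_{\mathrm{NN}}}
\newcommand{\FN}{\mathcal F_{\mathrm{NN}}}
\newcommand{\dF}{d_{\mathcal F}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Convergence Proof for the Doubly Stochastic Simulator\\
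with an Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Zheng, Zheng and Zhu for
the doubly stochastic simulator, in which a generative neural network supplies
the rates of a Poisson sampler and is fitted by Wasserstein training. Their
theorem bounds the expected Wasserstein error by $O(n^{-1/p}(\log n)^2)$, given
$n$ independent or $\rho$-mixing count vectors of dimension $p$. Our proof uses
the fact that the counts lie, up to an error of order $1/n$, in a set of
$O((\log n)^p)$ lattice points. On this set the generator and the discriminator
can each be written down in one formula. Regarding tools, we need only
Kantorovich--Rubinstein duality and Carath\'eodory's theorem. Regarding
strength, we obtain the optimal rate $n^{-1/2}$ for the same estimator and
network sizes, assuming only that the arrival rates are bounded. This implies
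the original bound for every $p\ge2$. For $p=1$, which the original proof
excludes, we show that no estimator satisfies that bound.
\end{abstract}

\section{Introduction}

Arrival counts in service systems are commonly described by Poisson variables
whose rates are random and correlated across the day. \citet{ZZZ} proposed to
draw these rates from a generative neural network, pass them to a Poisson
sampler, and train the network against a discriminator. They call the method
the \textit{Doubly Stochastic Wasserstein Generative Adversarial Networks}
(DS-WGAN) framework. Their main result, Theorem~1, states that with $n$ days of
data and $p$ time intervals per day, the fitted distribution is within
$O(n^{-1/p}(\log n)^2)$ of the truth in expected Wasserstein distance. Our
references to that work are to its arXiv version of June 2023.

The original proof, which is the only one we know of, has three substantial
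inputs. These are the existence of a smooth transport map onto the distribution
of the rates \citep{Chen}, approximation rates for deep ReLU networks
\citep{Elb}, and the bounds of \citet{FG} for empirical measures of independent
and of mixing samples. It also requires a coupling of Poisson processes, two
truncation arguments, and a lemma, proved by compactness, that approximately
Lipschitz functions are close to Lipschitz functions.

We replace all of this by an elementary argument on the lattice where the
counts take their values. The simplifications are three-fold. First, the
discriminator has to reproduce a Lipschitz function only at $O((\log n)^p)$
points, and a minimum of cones does so exactly. Second, the generator has to
match the probabilities of these points only, so the rates may be replaced by
a distribution with $O((\log n)^p)$ atoms. Third, the statistical error is
controlled by the variances of the empirical frequencies, and one calculation
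covers both independent and mixing data. The complete proof is
Appendix~\ref{app:main}. It yields the rate $n^{-1/2}$ and makes no use of a
density for the rates.

Each ingredient has precedents. Our error decomposition is the usual one for
minimum distance estimators; see \citet{Huang} for adversarial networks. The
analysis of \citet{Huang} does not apply directly here, because their generator
approximates the empirical distribution arbitrarily well, which a Poisson
output layer prevents. \citet{Bai} proposed comparing the discriminator
distance with the Wasserstein distance only within the model. The minimum of
cones is the extension formula of \citet{McShane}, and its realization by ReLU
networks appears in \citet{Beck} and \citet[Theorem~9.6]{PZ}. The reduction of
a mixing distribution by Carath\'eodory's theorem is classical
\citep{Lindsay,GV}, and \citet{Yang} generate discrete distributions by
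piecewise linear staircases. \citet{KC} combine finite mixtures with such
staircases for likelihood estimation under Gaussian noise; theirs is the
closest precedent for our generator. The weighted $\ell^1$ distance below is
used by \citet{TSM} to obtain root-$n$ limits for empirical transport on
countable spaces. Finally, \citet{BBW} attain the rate $n^{-1/2}$ in $\ell^1$
for multivariate Poisson mixtures, with a hybrid of the maximum likelihood and
empirical estimators. Our contribution is to show that these elementary devices
fit within the constraints of DS-WGAN and suffice for its analysis.

\section{Model Setup}

Let $\N=\{0,1,\ldots\}$ and let $\|\cdot\|$ be the Euclidean norm. We identify
a distribution on $\N^p$ with its probability mass function. Independent
Poisson counts with rates $\lam\in[0,\infty)^p$ have the distribution
\[
k(\x\mid\lam)=\prod_{i=1}^p e^{-\lambda_i}\frac{\lambda_i^{x_i}}{x_i!},
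\qquad \x\in\N^p .
\]
The counts of one day have the distribution $\mu(\x)=\E\,k(\x\mid\Lam)$, where
$\Lam$ is an unobserved random vector of rates. We observe $\X_1,\ldots,\X_n$,
each with distribution $\mu$, and write $\hat\mu_n$ for their empirical
distribution. A stationary sequence of observations is \textit{$\rho$-mixing}
if, for some nonnegative numbers $\rho_j\to0$,
\[
\Cov\big(u(\X_i),v(\X_j)\big)\le
\rho_{|i-j|}\sqrt{\Var u(\X_i)\,\Var v(\X_j)}
\qquad\text{for all $i,j$ and all }u,v\in L^2(\mu).
\]
Put $R=1+2\sum_{j\ge1}\rho_j$. For iid data we may take $R=1$.

\section{Doubly Stochastic Simulator and Wasserstein Training}

In this section, we recall the estimator of \citet{ZZZ}.

\subsection{The Simulator}

A ReLU network with $L$ layers is a map
$T_L\circ\sigma\circ\cdots\circ\sigma\circ T_1$, where
$T_l(\y)=\mathbf W_l\y+\mathbf b_l$ and $\sigma(t)=\max(t,0)$ acts on each
coordinate. The generator class $\GN(\bar\kappa,\bar L,\bar P,\bar K)$ consists
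of the ReLU networks $g:[0,1]^p\to[0,2\CL]^p$ with $\bar L$ layers, width at
most $\bar P$, at most $\bar K$ nonzero parameters, and
$\|\mathbf W_l\|_\infty,\|\mathbf b_l\|_\infty\le\bar\kappa$. Here $\CL$ is the
bound in Assumption~\ref{as:bounded} below. The simulator draws $\Y$ uniformly
from $[0,1]^p$ and returns Poisson counts with rates $g(\Y)$. Its output has
the distribution
\[
\mu_g(\x)=\E\,k(\x\mid g(\Y)).
\]

\subsection{Wasserstein Distance and Discriminator}

For distributions $\alpha,\beta$ with finite first moments,
Kantorovich--Rubinstein duality \citep{Villani} expresses the Wasserstein
distance as
\begin{equation}\label{eq:KR}
W(\alpha,\beta)=\sup\big\{\E_\alpha\phi-\E_\beta\phi:\
\phi:\R^p\to\R\text{ is $1$-Lipschitz},\ \phi(\mathbf 0)=0\big\}.
\end{equation}
Training replaces $\phi$ by a discriminator, which is a network
$f:\R^p\to\R$ whose first activation is the Softsign function
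$\tilde\sigma(t)=t/(1+|t|)$ and whose other activations are $\sigma$. The class
$\FN(\kappa,L,P,K,\varepsilon_f)$ consists of the discriminators with $L+1$
layers, width at most $P$, at most $K$ nonzero parameters after the first
layer, $\|\mathbf W_l\|_\infty,\|\mathbf b_l\|_\infty\le\kappa$, and
\begin{equation}\label{eq:eps}
|f(\x)-f(\y)|\le\|\x-\y\|+2\varepsilon_f\qquad\text{for all }\x,\y\in\R^p .
\end{equation}
The estimator is $\mu_n^*=\mu_{g_n^*}$, where
\begin{equation}\label{eq:opt}
g_n^*\in\argmin_{g\in\GN}\dF(\mu_g,\hat\mu_n),\qquad
\dF(\alpha,\beta)=\sup_{f\in\FN}\big(\E_\alpha f-\E_\beta f\big).
\end{equation}
As in \citet{ZZZ}, we take a measurable minimizer as given.

\section{Statistical Theory of DS-WGAN}

\subsection{Assumptions and Theorem Statement}

\begin{assumption}\label{as:bounded}
The random vector $\Lam$ takes its values in $[0,\CL]^p$, where $\CL>0$ is a
constant.
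\end{assumption}

\citet{ZZZ} assume in addition that $\Lam$ has a convex support, on which it
has a density that is bounded away from zero and has bounded first derivatives.
We do not need these conditions.

\begin{theorem}\label{thm:main}
Let $p\ge1$ and $n\ge2$, and suppose that Assumption~\ref{as:bounded} holds.
Let the data be iid, or stationary and $\rho$-mixing with $R<\infty$. Suppose
that, for a constant $c\in(0,1]$,
\begin{equation}\label{eq:sizes}
\bar\kappa,\bar P,\bar K,\kappa,P,K\ge c\,n^{1/p},\qquad
c\log n\le\bar L,L\le c^{-1}\log n,\qquad 0\le\varepsilon_f\le c^{-1}.
\end{equation}
Then there is a constant $C$, depending only on $p$, $\CL$ and $c$, such that
\[
\E W(\mu_n^*,\mu)\le C\sqrt{R/n}.
\]
In particular, for $p\ge2$,
\begin{equation}\label{eq:original}
\E W(\mu_n^*,\mu)\le\frac{C\sqrt R}{(\log2)^2}\; n^{-1/p}(\log n)^2 .
\end{equation}
\end{theorem}

Let us compare this with Theorem~1 of \citet{ZZZ}. There the weight bounds and
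widths have order $n^{1/p}$, the depths have order $\log n$, the numbers of
nonzero parameters have order $n^{1/p}\log n$, and
$\varepsilon_f=O(n^{-1/p})$. (The sizes are written with $O(\cdot)$ and are to
be read as orders of growth, since upper bounds alone would admit classes
containing only the zero network.) These choices satisfy \eqref{eq:sizes}
whatever their positive leading constants. Thus \eqref{eq:original} gives both
the iid and the $\rho$-mixing assertions of that theorem, whose original proof
treats $p>2$.

\begin{remark}
The approximation theorem quoted in \citet{ZZZ} uses width $O(\delta^{-p})$ for
accuracy $\delta$. At $\delta=n^{-1/p}$ this is $O(n)$, which exceeds the width
in the statement of their theorem. Condition \eqref{eq:sizes} puts no upper
bound on widths, weights or numbers of parameters, so it covers both the stated
sizes and these larger ones.
\end{remark}

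\subsection{Optimality of the Rate}

The next result is not used in the proof of Theorem~\ref{thm:main}. It shows
that the rate cannot be improved. Taking $a_n=n^{-1}(\log n)^2$, it also shows
that $p=1$ must be excluded from \eqref{eq:original}.

\begin{proposition}\label{prop:lower}
Let $p\ge1$, let $\tilde\mu_n$ be any sequence of estimators based on iid data,
and let $0<a_n=o(n^{-1/2})$. There is an affine density for $\Lam$ on
$[0,1]^p$, bounded below by $1/2$, for which $\E W(\tilde\mu_n,\mu)$ is not
$O(a_n)$.
\end{proposition}

\section{Conclusion}

In this work, we derive the convergence of DS-WGAN from two explicit networks
and a variance bound. The rate is $n^{-1/2}$ in every fixed dimension, because
the error is measured on the counts and does not require recovering the
distribution of the rates. Our constants grow quickly with $p$ and $\CL$, so
the bound does not predict accuracy at moderate sample sizes. Determining the
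right dependence on these two quantities is a direction for future work.

\appendix
\section*{Appendix}

\section{Main Proof of Theorem \ref{thm:main}}\label{app:main}

Sums over $\x$ range over $\N^p$. Constants in $O(\cdot)$ depend only on $p$,
$\CL$ and $c$, and ``$n$ large'' means $n\ge n_0(p,\CL,c)$.

\subsection{Decomposition of Error}

For distributions on $\N^p$, define
\[
D(\alpha,\beta)=\sum_{\x}\|\x\|\,|\alpha(\x)-\beta(\x)|.
\]
By \eqref{eq:KR}, $W\le D$. A nonzero lattice point has norm at least $1$, so
\eqref{eq:eps} gives $|f(\x)-f(\mathbf0)|\le(1+2\varepsilon_f)\|\x\|$ for all
$f\in\FN$ and $\x\in\N^p$. Hence $\dF\le(1+2\varepsilon_f)D$. For every
$g\in\GN$, the triangle inequality and \eqref{eq:opt} now give
\begin{align}
\dF(\mu_n^*,\mu)
&\le\dF(\mu_n^*,\hat\mu_n)+\dF(\hat\mu_n,\mu)
 \le\dF(\mu_g,\hat\mu_n)+\dF(\hat\mu_n,\mu)\notag\\
&\le(1+2\varepsilon_f)\Big[
\underbrace{D(\mu_g,\mu)}_{\text{generator error}}
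+\,2\underbrace{D(\hat\mu_n,\mu)}_{\text{statistical error}}\Big].
\label{eq:decomp}
\end{align}
It remains to bound $W$ in terms of $\dF$ and to estimate these two errors.

\subsection{Reduction to a Finite Box}

Set
\[
q(\x)=\prod_{i=1}^p\frac{(2\CL)^{x_i}}{x_i!},\qquad
M=\sum_{\x}\|\x\|\Big(e^{\|\x\|}q(\x)+\sqrt{q(\x)}\Big).
\]
The factorials make $M$ finite. Since $k(\x\mid\lam)\le q(\x)$ for
$\lam\in[0,2\CL]^p$, any Poisson mixture with rates in this cube is bounded by
$q$, and two such mixtures differ by at most $q(\x)$ at $\x$. This applies to
$\mu$ and to every $\mu_g$. Let
\[
A=\lceil\log n\rceil,\qquad Q=\{0,\ldots,A\}^p,\qquad m=|Q|=O((\log n)^p).
\]
Outside $Q$ we have $e^{\|\x\|}\ge n$, and therefore
\begin{equation}\label{eq:tail}
\sum_{\x\notin Q}\|\x\|\,q(\x)\le M/n .
\end{equation}

Both networks below have the prescribed depth, width $O(m)$, and parameters of
magnitude $O(m)$. Such a network has $O(m^2\log n)$ parameters, and its weight
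norms are $O(m^2)$, whether $\|\cdot\|_\infty$ denotes the largest entry or the
largest absolute row sum. These bounds are powers of $\log n$. By
\eqref{eq:sizes}, all size constraints are therefore met for $n$ large.

\subsection{Discriminative Power}

\begin{lemma}\label{lem:disc}
For $n$ large,
$W(\mu_n^*,\mu)\le4\sqrt p\,\dF(\mu_n^*,\mu)+5\sqrt p\,M/n$.
\end{lemma}

\begin{proof}
The function $s(t)=4A\,\tilde\sigma(t/A)$ has derivative $4(1+|t|/A)^{-2}$,
which lies in $(0,4]$ on $\R$ and is at least $1$ on $[0,A]$. Given a
$1$-Lipschitz $\phi$ with $\phi(\mathbf0)=0$, define
\begin{equation}\label{eq:F}
F(\x)=\min_{\z\in Q}\Big\{\phi(\z)+\sum_{i=1}^p|s(x_i)-s(z_i)|\Big\}.
\end{equation}
Each term is $4\sqrt p$-Lipschitz on $\R^p$, hence so is $F$. If $\x\in Q$,
each term is at least $\phi(\z)+\|\x-\z\|\ge\phi(\x)$, and the term $\z=\x$
equals $\phi(\x)$. Thus $F=\phi$ on $Q$. In particular $F(\mathbf0)=0$, so
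$|F(\x)-\phi(\x)|\le5\sqrt p\,\|\x\|$ everywhere.

We check that $F/(4\sqrt p)\in\FN$. It is $1$-Lipschitz, so \eqref{eq:eps}
holds. The first layer computes the $p$ numbers $\tilde\sigma(x_i/A)$. The
second computes the $2pm$ numbers $\sigma(\pm(s(x_i)-s(z_i)))$, of which the
$m$ terms in \eqref{eq:F} are affine functions. Each further hidden layer
replaces the current list of terms by the minima of consecutive pairs, using
\[
\min(u,v)=\sigma(u)-\sigma(-u)-\sigma(u-v),
\]
where a leftover term is paired with itself. After
$\lceil\log_2m\rceil=o(\log n)$ such layers the list consists of $F(\x)$ alone,
and it remains so until the prescribed depth is reached. The width is $O(m)$,
and since $|\phi|\le\sqrt p\,A$ on $Q$, all parameters are $O(A)$.

Writing $\phi=F+(\phi-F)$, we conclude that
\[
\E_{\mu_n^*}\phi-\E_\mu\phi\le4\sqrt p\,\dF(\mu_n^*,\mu)
+5\sqrt p\sum_{\x\notin Q}\|\x\|\,q(\x).
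\]
The lemma follows from \eqref{eq:tail} and \eqref{eq:KR}.
\end{proof}

\subsection{Generator Approximation Error}

We use Carath\'eodory's theorem: the convex hull of a compact set
$S\subset\R^m$ is compact, and each of its points is a convex combination of
$m+1$ points of $S$.

\begin{lemma}\label{lem:gen}
For $n$ large, there is $g\in\GN$ with $D(\mu_g,\mu)\le2M/n$.
\end{lemma}

\begin{proof}
The vector $(\mu(\x))_{\x\in Q}$ is the mean of a random element of the compact
set $\{(k(\x\mid\lam))_{\x\in Q}:\lam\in[0,\CL]^p\}\subset\R^m$, so it lies in
the convex hull of that set. Hence there are points
$\lam_0,\ldots,\lam_m\in[0,\CL]^p$ and probability weights $w_0,\ldots,w_m$
such that $\mu'=\sum_jw_j\,k(\cdot\mid\lam_j)$ agrees with $\mu$ on $Q$. By
\eqref{eq:tail}, $D(\mu',\mu)\le M/n$.

Put $t_j=w_0+\cdots+w_{j-1}$ and define
\[
g(\y)=\lam_0+\sum_{j=1}^m(\lam_j-\lam_{j-1})\,r_j(y_1),\qquad
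r_j(t)=mn\Big[\sigma(t-t_j)-\sigma\big(t-t_j-\tfrac1{mn}\big)\Big].
\]
Let $g_0$ be given by the same formula with the step $\mathbf1\{t>t_j\}$ in
place of the ramp $r_j(t)$. Then $g_0(\Y)$ has the distribution
$\sum_jw_j\delta_{\lam_j}$, so $\mu'(\x)=\E\,k(\x\mid g_0(\Y))$. Each ramp
differs from its step on an interval of length $1/(mn)$, so
$g(\Y)\ne g_0(\Y)$ with probability at most $1/n$. It follows that
$|\mu_g(\x)-\mu'(\x)|\le q(\x)/n$, and thus $D(\mu_g,\mu')\le M/n$.

We check that $g\in\GN$. Since $1\ge r_1\ge\cdots\ge r_m\ge0$, every value of
$g$ is a convex combination of the $\lam_j$ and lies in $[0,\CL]^p$. The first
layer computes the $2m$ nonnegative numbers $\sigma(\cdot)$ in the ramps. Each
of the next $\bar L-2$ layers multiplies them by $(mn)^{1/(\bar L-2)}$, which
is $O(1)$ because $\bar L\ge c\log n$. The last layer forms $g$, with
parameters of magnitude at most $\CL$.
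\end{proof}

\subsection{Statistical Error}

The frequency $\hat\mu_n(\x)$ is the average of the indicators
$\mathbf1\{\X_i=\x\}$, each with mean $\mu(\x)$ and variance at most $q(\x)$.
Summing their covariances gives $\Var\hat\mu_n(\x)\le R\,q(\x)/n$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stat}
\E D(\hat\mu_n,\mu)\le\sum_{\x}\|\x\|\sqrt{R\,q(\x)/n}\le M\sqrt{R/n}.
\end{equation}

\subsection{Summarizing}

For $n\ge n_0$, Lemma~\ref{lem:disc}, \eqref{eq:decomp}, Lemma~\ref{lem:gen}
and \eqref{eq:stat} yield
\[
\E W(\mu_n^*,\mu)
\le4\sqrt p\,(1+2\varepsilon_f)\Big(\frac{2M}n+2M\sqrt{\frac Rn}\Big)
+\frac{5\sqrt p\,M}n
\le21\sqrt p\,\Big(1+\frac2c\Big)M\sqrt{\frac Rn}.
\]
For $n<n_0$ we have $W(\mu_n^*,\mu)\le D(\mu_n^*,\mu)\le M\le M\sqrt{n_0R/n}$.
This proves the first bound of Theorem~\ref{thm:main}. The bound
\eqref{eq:original} follows because $n^{-1/2}\le n^{-1/p}$ for $p\ge2$. \qed

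\section{Proof of Proposition \ref{prop:lower}}

We use Le Cam's two-point method \citep[see][Chapter~2]{Tsybakov}. For
$t\in[0,1/2]$, let $\Lam$ have the density $\pi_t(\lam)=1+t(2\lambda_1-1)$ on
$[0,1]^p$. Write $\mu_t$ for the distribution of the counts and
$e_n(t)=\E_tW(\tilde\mu_n,\mu_t)$ for the risk. The first count has mean
$1/2+t/6$, so $W(\mu_t,\mu_u)\ge|t-u|/6$. Also
$|\pi_t-\pi_u|\le2|t-u|\,\pi_u$, and integrating against $k$ gives
$|\mu_t/\mu_u-1|\le2|t-u|$.

Suppose that $n(t-u)^2\le1/8$. The likelihood ratio
$Z=\prod_i\mu_t(\X_i)/\mu_u(\X_i)$ satisfies $\E_uZ=1$ and
$\E_uZ^2\le(1+4(t-u)^2)^n<2$. Hence
$\E_u\min(Z,1)=1-\frac12\E_u|Z-1|\ge\frac12$, and by the triangle inequality,
\begin{equation}\label{eq:lecam}
e_n(t)+e_n(u)\ge W(\mu_t,\mu_u)\,\E_u\min(Z,1)\ge|t-u|/12 .
\end{equation}

Assume that $e_n(t)=O(a_n)$ for every $t$. Then the sets
$S_j=\{t:e_n(t)\le ja_n\text{ for all }n\ge j\}$, $j=1,2,\ldots$, cover
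$[0,1/2]$. Some $S_j$ is therefore infinite and contains distinct points $t,u$
that are arbitrarily close. For such a pair take
$n=\lfloor1/(8(t-u)^2)\rfloor$, so that $|t-u|\ge1/(4\sqrt n)$. By
\eqref{eq:lecam}, $2ja_n\ge1/(48\sqrt n)$ for arbitrarily large $n$. This
contradicts $a_n=o(n^{-1/2})$. \qed

\begin{thebibliography}{99}\small

\bibitem[Bai et~al.(2019)]{Bai}
Bai Y, Ma T, Risteski A (2019) Approximability of discriminators implies
diversity in GANs. \textit{International Conference on Learning
Representations}.

\bibitem[Balabdaoui et~al.(2025)]{BBW}
Balabdaoui F, Besdziek H, Wang Y (2025) Parametric convergence rate of a
non-parametric estimator in multivariate mixtures of power series distributions
under conditional independence. arXiv:2509.05452.

\bibitem[Beck et~al.(2022)]{Beck}
Beck C, Jentzen A, Kuckuck B (2022) Full error analysis for the training of
deep neural networks. \textit{Infinite Dimensional Analysis, Quantum
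Probability and Related Topics} 25(2).

\bibitem[Chen et~al.(2020)]{Chen}
Chen M, Liao W, Zha H, Zhao T (2020) Distribution approximation and statistical
estimation guarantees of generative adversarial networks. arXiv:2002.03938.

\bibitem[Elbr\"achter et~al.(2021)]{Elb}
Elbr\"achter D, Perekrestenko D, Grohs P, B\"olcskei H (2021) Deep neural
network approximation theory. \textit{IEEE Transactions on Information Theory}
67(5):2581--2623.

\bibitem[Fournier and Guillin(2015)]{FG}
Fournier N, Guillin A (2015) On the rate of convergence in Wasserstein distance
of the empirical measure. \textit{Probability Theory and Related Fields}
162:707--738.

\bibitem[Ghosal and van~der Vaart(2001)]{GV}
Ghosal S, van der Vaart AW (2001) Entropies and rates of convergence for
maximum likelihood and Bayes estimation for mixtures of normal densities.
\textit{Annals of Statistics} 29(5):1233--1263.

\bibitem[Huang et~al.(2022)]{Huang}
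Huang J, Jiao Y, Li Z, Liu S, Wang Y, Yang Y (2022) An error analysis of
generative adversarial networks for learning distributions. \textit{Journal of
Machine Learning Research} 23. arXiv:2105.13010.

\bibitem[Kwon and Chae(2024)]{KC}
Kwon HK, Chae M (2024) Minimax optimal density estimation using a shallow
generative model with a one-dimensional latent variable. \textit{Proceedings of
AISTATS}, PMLR 238. arXiv:2305.06755.

\bibitem[Lindsay(1983)]{Lindsay}
Lindsay BG (1983) The geometry of mixture likelihoods: A general theory.
\textit{Annals of Statistics} 11(1):86--94.

\bibitem[McShane(1934)]{McShane}
McShane EJ (1934) Extension of range of functions. \textit{Bulletin of the
American Mathematical Society} 40(12):837--842.

\bibitem[Petersen and Zech(2024)]{PZ}
Petersen P, Zech J (2024) Mathematical theory of deep learning.
arXiv:2407.18384.

\bibitem[Tameling et~al.(2019)]{TSM}
Tameling C, Sommerfeld M, Munk A (2019) Empirical optimal transport on
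countable metric spaces: Distributional limits and statistical applications.
\textit{Annals of Applied Probability} 29(5). arXiv:1707.00973.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov AB (2009) \textit{Introduction to Nonparametric Estimation}
(Springer).

\bibitem[Villani(2008)]{Villani}
Villani C (2008) \textit{Optimal Transport: Old and New} (Springer).

\bibitem[Yang et~al.(2022)]{Yang}
Yang Y, Li Z, Wang Y (2022) On the capacity of deep generative networks for
approximating distributions. \textit{Neural Networks} 145. arXiv:2101.12353.

\bibitem[Zheng et~al.(2025)]{ZZZ}
Zheng Y, Zheng Z, Zhu T (2025) A doubly stochastic simulator with applications
in arrivals modeling and simulation. \textit{Operations Research},
doi:10.1287/opre.2021.0597. arXiv:2012.13940, first posted December 2020.

\end{thebibliography}
\end{document}
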